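# Pseudoinverse Jerk Control Drifts with Every Closed-Form Parametrisation of the Exact Friction Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based jerk control writes each contact wrench as a function of free parameters and moves these parameters with a pseudoinverse. With several contacts, its stability guarantee assumes that the parameters stay bounded. This paper asks whether the parametrisation alone, without weights or null-space terms, can make the contact wrenches return whenever their resultant does.

For the parametrisation of Gazar et al., we exhibit arbitrarily small, feasible, periodic references that are tracked exactly while the parameters diverge. We then consider all *closed-form* parametrisations, meaning real analytic submersions definable in an o-minimal structure, with any number of parameters. If such a map, used for both feet, is drift-free in two parallel stances with linearly independent offsets, then its tangential forces at each normal load form a finite union of polygons. It therefore cannot cover the Coulomb cone.

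For homogeneous closed-form maps, one stance suffices, and the convex cones attainable without drift are exactly the polyhedral ones. Each of these has a parametrisation whose parameters are bounded if and only if the resultant stays in a compact subset of the feasible set.

## I. Introduction

A robot standing on several contacts can produce the same momentum rate with infinitely many contact wrenches. Optimisation-based controllers choose among them at each instant, often after replacing the friction cone by a pyramid [2]. Gazar, Nava, Andrade Chavez and Pucci [1] instead map free parameters into the contact stability set and command the parameters' rate of change. Their map covers more than 90% of the friction cone. With two or more contacts, their stability results assume bounded parameters [1, Lemmas 2 and 3].

Controllers that integrate a pseudoinverse have long been known to drift. A redundant arm following a closed path need not recover its posture [3]. Shamir and Yomdin gave a Lie bracket test for this behaviour [4], and Roberts and Maciejewski showed that the surfaces on which it is absent are rare [5]. State-dependent weights can restore repeatability [6]. In these works, the mechanism fixes the map to be inverted. In jerk control the designer chooses it, and may hope to find one that covers the whole cone and does not drift.

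A related freedom has been studied in machine learning. Amid and Warmuth [7] rewrite several mirror flows as reparametrised gradient flows. Li, Wang, Lee and Arora [8] associate a convex potential with a parametrisation whose component gradients commute. Conversely, they use Nash's embedding theorem to realise Legendre potentials by such parametrisations, including potentials with curved domains. As recalled in [9], this converse is not constructive.

This paper shows that the desired wrench parametrisation does not exist in closed form. The argument has two ingredients:

- a) absence of drift in two stances forces the gradients of the three force components to commute in a weak sense;
- b) the bounded sections of the image of a closed-form map with this property are finite unions of polytopes.

Ingredient b) is a non-compact relative of Atiyah's convexity theorem [10]. The vertices are critical values at infinity in the sense of [11], [12]. To our knowledge, neither ingredient has appeared before.

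Section II sets up the problem. Section III shows that the parameters of [1] can diverge. Section IV presents the obstruction. Section V gives drift-free parametrisations and tests the assumptions. The longer proofs are in the Appendix.

## II. Background

### A. Notation

- $e_i$ is a canonical basis vector, $S(p)y=p\times y$, and $J^\dagger$ is the Moore–Penrose pseudoinverse of $J$.
- $mg$ is the weight of the robot.
- A vector field $V$ acts on functions by differentiation, and $[V,V']=VV'-V'V$.
- An *open polytope* is the interior of the convex hull of finitely many points. In the plane it is an *open polygon*.

### B. Contact Wrench Parametrisations

As in [1], $\mathcal K$ is the set of wrenches $(f_x,f_y,f_z,M_x,M_y,M_z)$ such that
$$
\begin{gathered}
f_z>f_z^{min}\ge0,\qquad \sqrt{f_x^2+f_y^2}<\mu_cf_z,\qquad |M_z|<\mu_zf_z,\\
y_c^{min}<M_x/f_z<y_c^{max},\qquad x_c^{min}<-M_y/f_z<x_c^{max}.
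\end{gathered}
$$
The origin of the contact frame lies inside the sole.

A *parametrisation* is a smooth map $\phi:\mathbb R^N\to\mathcal K$ whose Jacobian $\Phi$ has rank six everywhere. It need not be injective. It is *homogeneous* if some $\mathbf e\in\mathbb R^N$ satisfies $\phi(\xi+t\mathbf e)=e^t\phi(\xi)$ for all $\xi$ and $t$. This requires $f_z^{min}=0$.

A map is *closed-form* if it is real analytic and definable in an o-minimal expansion of the real field [13]. This includes every analytic map built in finitely many steps from arithmetic, $\exp$, $\log$, $\tanh$, $\arctan$, real powers and implicit equations. The map of [1] is closed-form, and it is homogeneous when $f_z^{min}=0$.

### C. The Pseudoinverse Law

A *stance* is a list of $n_c$ fixed contact frames $(R_k,p_k)$. All contacts use the same parametrisation, so $f^k=\phi(\xi^k)$. With $\boldsymbol\xi=(\xi^1,\dots,\xi^{n_c})$, the resultant about a fixed point is
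$$
w=W(\boldsymbol\xi)=\sum_kA_k\phi(\xi^k),\qquad A_k=\begin{bmatrix}R_k&0\\S(p_k)R_k&R_k\end{bmatrix}.
$$
Let $J$ be the Jacobian of $W$. The image $\mathcal F$ of $W$ is open, and we call it the *feasible set*.

We study the law of [1, Lemma 3] with its free null-space input set to zero, and without the regularisation used in the experiments of [1]. That law takes moments about the center of mass, which multiplies $J$ on the left by an invertible matrix. Hence, whatever the gains and references,
$$
\dot{\boldsymbol\xi}=J^\top\lambda(t)\ \text{ for some }\lambda(t)\in\mathbb R^6,\qquad\text{equivalently}\qquad\dot{\boldsymbol\xi}=J^\dagger\dot w. \tag{1}
$$
A *motion* is a piecewise smooth solution of (1).

Motions do not depend on the frame in which $w$ is written. For two contacts we may thus take $A_1=1_6$, and we then put $T=A_2^\top$. A two-contact stance is *parallel with offset $p$* if, in this frame, $R_2=1_3$ and $p_2=p$.

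### D. Problem Statement

A parametrisation is *drift-free* in a stance if each $\boldsymbol\xi$ has a neighbourhood in which every motion with $w(t_1)=w(0)$ also has $f^k(t_1)=f^k(0)$ for all $k$. This is a weak requirement, since it involves only small motions and does not ask the parameters to return.

*Which sets of wrenches can a drift-free parametrisation cover?*

## III. Divergence under a Periodic Reference

We first show that drift can invalidate the boundedness assumption of [1].

**Proposition 1.** *Assume that:*

- *$\phi$ is the map of [1, Lemma 1], for a sole of half-width $\delta$ centered at the contact frame;*
- *the contact frames are $(1_3,(0,\pm d,0))$ with $d>\delta$, and $mg>2f_z^{min}$.*

*Then there are smooth periodic momentum references of arbitrarily small amplitude such that:*

1. *the reference is produced by a periodic parameter trajectory;*
2. *from suitable initial conditions, (1) tracks the reference exactly while the normal force on the second foot is $f_z^{min}+O(1/t)$, so that $|\boldsymbol\xi(t)|\to\infty$.*

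See Appendix A for the proof. The second foot starts lightly loaded, with its center of pressure near the inner edge, and every cycle unloads it further. A large $|\boldsymbol\xi|$ can thus be caused by the controller itself while the reference keeps a fixed margin of feasibility.

## IV. An Obstruction to Drift-Free Control

### A. From Absence of Drift to Commutation

For $\lambda\in\mathbb R^6$, let $V_\lambda=\Phi^\top\lambda$ be the gradient of $\lambda^\top\phi$, and let $G=\Phi\Phi^\top$.

A *word* $a$ is a formal iterated bracket of at least two vectors of $\mathbb R^6$, called its *letters*. An example is $[\lambda,[\lambda',\lambda'']]$. We write $V_a$ for the corresponding bracket of the fields $V_\lambda$, and $Ta$ for the word obtained by applying $T$ to each letter. The function
$$
c_a=G^{-1}\Phi V_a:\mathbb R^N\to\mathbb R^6
$$
is linear in each letter. Let $\mathfrak t=\mathbb R^3\times\{0\}$, so that the $V_\lambda$ with $\lambda\in\mathfrak t$ are the gradients of force components.

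**Lemma 1.** *Let $\phi$ be a parametrisation.*

1. *If $\phi$ is drift-free in a two-contact stance, then every $c_a$ is constant and $c_{Ta}=Tc_a$.*
2. *If $\phi$ is drift-free in two parallel stances with linearly independent offsets, then $\Phi V_a=0$ for every word with letters in $\mathfrak t$.*
3. *If $\phi$ is homogeneous and drift-free in one two-contact stance, then $\Phi V_a=0$ for every word.*

See Appendix B for the proof, which starts from the idea of the bracket test [4]. The condition $\Phi V_a=0$ also appears in [8], where it is necessary for a gradient flow to be a mirror flow.

### B. From Commutation to Polytopes

**Lemma 2.** *Let $(F,h):\mathbb R^N\to\mathbb R^\ell\times\mathbb R$ be a closed-form submersion. Assume that:*

- *every iterated bracket of two or more gradients of its components annihilates $F$ and $h$;*
- *$F$ is bounded on the level set $\mathcal M=\{h=h_0\}$.*

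*Then $F(\mathcal M)$ is a finite union of open polytopes.*

See Appendix C for the proof, which compares two rates. Gradient flow for a time $\rho$ moves the parameters by $o(\sqrt\rho)$. Commutation forces all the gradients to be $O(1/\sqrt\rho)$ at suitable points reached in this way. The product of distance and gradient thus tends to zero, and a definable map can behave like this near only finitely many values.

### C. Main Results

**Theorem 1.** *Let $\phi$ be a closed-form parametrisation, with any number $N$ of parameters.*

1. *If $\phi$ is drift-free in two parallel stances with linearly independent offsets, then for every $h_0$ the set of tangential forces*
$$
\{(\phi_1(\xi),\phi_2(\xi)):\phi_3(\xi)=h_0\}
$$
*is a finite union of open polygons.*
2. *If $\phi$ is homogeneous and drift-free in some two-contact stance, then the section $f_z=1$ of its image is a finite union of open polytopes.*

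*Proof.* Take $h=\phi_3$. For 1), take $F=(\phi_1,\phi_2)$. For 2), let $F$ collect the five components other than $\phi_3$. The inequalities defining $\mathcal K$ bound $F$ on each level set of $h$, and Lemma 1 gives the bracket condition. Lemma 2 then applies. ∎

Suppose that a closed-form parametrisation covers the friction disc at even one normal load. By item 1), it drifts in all parallel stances, except possibly those with offsets on a single line through the origin. In particular, it cannot be drift-free both with the feet side by side and with one foot ahead.

Polar coordinates do not avoid this conclusion. The proof of Lemma 2 is unchanged if $\mathbb R^N$ is replaced by a closed, analytic, definable submanifold of a Euclidean space, with the induced metric. Item 1) therefore also holds when some parameters are angles on unit circles.

With six parameters and homogeneity, the drift admits no uniform bound.

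**Theorem 2.** *Assume that:*

- *$\phi$ is a homogeneous closed-form parametrisation with $N=6$;*
- *the section $f_z=1$ of its image is not a finite union of open polytopes, as happens when the image is $\mathcal K$.*

*Then every two-contact stance has a wrench $w^*\in\mathcal F$ with the following property. For all $\varepsilon,\Delta>0$, some motion, with initial state depending on $\varepsilon$ and $\Delta$, satisfies*
$$
|w(t)-w^*|<\varepsilon\ \text{ on }[0,t_1],\qquad w(t_1)=w(0),\qquad|\boldsymbol\xi(t_1)-\boldsymbol\xi(0)|>\Delta .
$$

See Appendix D for the proof.

## V. Drift-Free Parametrisations

### A. Polyhedral Cones

The converse of Theorem 1 combines the span representation of a cone [2] with the known correspondence between exponential coordinates and the logarithmic barrier [7].

**Proposition 2.** *Let $f_z^{min}=0$, let $r_1,\dots,r_N\in\overline{\mathcal K}$ span $\mathbb R^6$, and define*
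$$
\phi(\xi)=\sum_{i=1}^Ne^{\xi_i}r_i. \tag{2}
$$
*Fix any stance, with any number of contacts, and any initial state. Then:*

1. *there is a smooth map $\sigma$ on all of $\mathcal F$ such that, for every piecewise smooth path $w(t)$ in $\mathcal F$ starting at $W(\boldsymbol\xi(0))$, the solution of (1) is $\boldsymbol\xi(t)=\sigma(w(t))$;*
2. *$\boldsymbol\xi(t)$ is bounded if and only if $w(t)$ stays in a compact subset of $\mathcal F$.*

See Appendix E for the proof. The map (2) is closed-form and homogeneous, and by item 1) it is drift-free. Its image is the interior of the cone generated by the $r_i$. Item 2) turns the boundedness assumption of [1] into a condition on the resultant alone.

For example, take the $8k$ generators
$$
\left(\mu_c\cos\tfrac{2\pi j}k,\ \mu_c\sin\tfrac{2\pi j}k,\ 1,\ y_c,\ -x_c,\ \pm\mu_z\right),\qquad j=1,\dots,k,
$$
where $k\ge3$ and $(x_c,y_c)$ runs over the corners of the sole. They cover the fraction $\frac k{2\pi}\sin\frac{2\pi}k$ of $\mathcal K$ at each normal load.

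Theorem 1 and Proposition 2 together give a classification.

**Corollary 1.** *A nonempty open convex cone in $\mathcal K$ is the image of a homogeneous closed-form parametrisation that is drift-free in some two-contact stance if and only if it is polyhedral. In that case, one parametrisation is drift-free in every stance.*

### B. On the Assumptions of Theorem 1

If the fields $X_\lambda=J^\top\lambda$ span an involutive distribution, then $\phi$ is drift-free. Indeed, by Frobenius' theorem small motions stay in a local leaf, on which $W$ is injective. The first two examples below use this fact.

*Independence of the offsets is needed.* For a large constant $C$, the closed-form map
$$
\phi_i=\xi_i\quad(i\ne3),\qquad\phi_3=C+e^{\xi_3}+\tfrac12\textstyle\sum_{i\ne3}\xi_i^2
$$
takes values in $\mathcal K$, and its nonempty sets of tangential forces are discs. Direct calculation gives $[V_\alpha,V_\beta]=V_{\beta_3\alpha-\alpha_3\beta}$. If the offset is normal to the soles, then $T$ preserves third components, so $[X_\alpha,X_\beta]=X_{\beta_3\alpha-\alpha_3\beta}$. The map is therefore drift-free in all such parallel stances.

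*Closed form cannot be weakened to smoothness.* Let $\gamma:\mathbb R\to\mathcal K$ be a smooth path that visits a dense sequence along straight segments, stopping to infinite order at each corner. Let $r_1,\dots,r_6\in\mathcal K$ be a basis, and put
$$
\phi(\xi)=\gamma(\xi_7)+\textstyle\sum_{i\le6}e^{\xi_i}r_i .
$$
This is a submersion into $\mathcal K$. It is onto, because for $f\in\mathcal K$ the open set $\{f-\sum s_ir_i:s_i>0\}$ meets $\mathcal K$ and hence meets $\gamma$. Since $\gamma'$ and $\gamma''$ are always linearly dependent, the fields $V_\lambda$ commute. So this map covers $\mathcal K$ and is drift-free in every stance.

*State-dependent weights avoid the obstruction.* Let $\Psi$ be a barrier on $\mathcal K^{n_c}$ with positive definite Hessian. Choose $\dot f$ to minimise $\dot f^\top\nabla^2\Psi(f)\dot f$ for the given $\dot w$, in the spirit of [6], [14]. Then $\nabla\Psi(f)-\nabla\Psi(f(0))$ stays in the range of $[A_1,\dots,A_{n_c}]^\top$. When $w$ returns, this vector is orthogonal to $f-f(0)$, and strict convexity gives $f=f(0)$.

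## VI. Conclusions and Future Work

No parametrisation is at once closed-form, exact on the Coulomb cone, and drift-free in all stances under the unweighted pseudoinverse. Friction pyramids are usually adopted to simplify computation. For homogeneous closed-form maps with convex image, they are forced by the absence of drift.

The results concern the ideal law (1). They do not cover the torque-minimising input or the regularisation implemented in [1]. Two questions remain open: whether a merely smooth drift-free parametrisation of $\mathcal K$ exists with exactly six parameters, and whether a polyhedral cone can be covered without drift, in closed form, with fewer parameters than it has extreme rays.

## Appendix

### A. Proof of Proposition 1

**Reduction.** Place foot 1 at $+d$ and foot 2 at $-d$, and take moments about the midpoint. When $\xi_1=\xi_2=\xi_5=\xi_6=0$, the map of [1] has only two nonzero components:
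$$
\phi_3=e^{\xi_3}+f_z^{min},\qquad\phi_4=\delta\tanh(\xi_4)\,\phi_3.
$$
These depend only on $\xi_3$ and $\xi_4$. Hence (1) preserves this subspace for both feet when $\lambda\in\operatorname{span}(e_3,e_4)$, and it suffices to work there.

For foot $k$, define
$$
u_k=e^{-\xi_3^k},\qquad n_k=f_z^{min}+\frac1{u_k},\qquad\chi_k=\pm d+\delta\tanh\xi_4^k,\qquad b_k=\frac1\delta\int_0^{\xi_4^k}\cosh^2s\,ds .
$$
Then $(w_3,w_4)=\sum_kn_k(1,\chi_k)$, and (1) becomes
$$
\dot u_k=-(\lambda_3+\chi_k\lambda_4),\qquad\dot b_k=n_k\lambda_4,\qquad\binom{\lambda_3}{\lambda_4}=(Q_1+Q_2)^{-1}\binom{\dot w_3}{\dot w_4}, \tag{3}
$$
where
$$
Q_k=\frac1{u_k^2}\begin{bmatrix}1&\chi_k\\\chi_k&\chi_k^2\end{bmatrix}+\frac{n_k^2\delta^2}{\cosh^4\xi_4^k}\begin{bmatrix}0&0\\0&1\end{bmatrix}.
$$
As $u_2,b_2\to+\infty$, we have $Q_2\to0$, $n_2\to f_z^{min}$ and $\chi_2\to\chi_\infty:=\delta-d<0$.

**The reference.** Choose a smooth 1-periodic state of foot 1, marked by stars, such that $(1/n^*,b^*)$ runs counterclockwise around a small disc $\mathcal D$ and $n^*$ has mean $mg-f_z^{min}$. Put
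$$
(w_3,w_4)=n^*(1,\chi^*)+f_z^{min}(1,\chi_\infty).
$$
Place the center of mass at $(0,\bar y,z(t))$, where $\bar y$ is the mean of $w_4$ divided by $mg$. The only nonzero momentum rates are $m\ddot z=w_3-mg$ and $w_4-\bar yw_3$. Both have zero mean, so they define a periodic momentum reference, which is small when $\mathcal D$ is small.

**Proof of 1):** freeze foot 2 at large values of $u_2$ and $b_2$. The remaining wrench is periodic and uniformly close to $n^*(1,\chi^*)$, so foot 1 supplies it with periodic parameters.

**Proof of 2):** let $\lambda_4^*=\dot b^*/n^*$ and $\lambda_3^*=-\dot u^*-\chi^*\lambda_4^*$. Since $\chi_1$ is a positive function of $b_1$ alone, Green's theorem gives
$$
I_1:=\int_0^1\lambda_4^*\,dt=\operatorname{area}(\mathcal D)>0,\qquad I_2:=-\int_0^1(\lambda_3^*+\chi_\infty\lambda_4^*)\,dt=\iint_{\mathcal D}(\chi_1-\chi_\infty)>0 .
$$

Consider the region $u_2,b_2\ge\kappa/2$, and let $o(1)$ denote terms that vanish uniformly as $\kappa\to\infty$. In this region, the state of foot 1 is determined by $w(t)$ and the state of foot 2, and it differs from the starred state by $o(1)$. Thus $\lambda=\lambda^*+o(1)$. By (3), $\dot u_2$ and $\dot b_2$ are bounded independently of large $\kappa$.

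A solution starting with $u_2,b_2\ge\kappa$ therefore exists and stays in the region for one period, during which $n_2(t)/n_2(0)=1+o(1)$. Consequently,
$$
u_2(1)-u_2(0)=I_2+o(1),\qquad b_2(1)-b_2(0)=n_2(0)\,(I_1+o(1)).
$$
For large $\kappa$ both increments are positive, so the argument repeats in every period. It gives $u_2(j)\ge\kappa+jI_2/2$ for all $j\in\mathbb N$, and hence $n_2-f_z^{min}=O(1/t)$. ∎

### B. Proof of Lemma 1

**Proof of 1):** the flow of $Z_i=J^\dagger e_i$ is a motion that translates $w$ along $e_i$. Let $Z$ be an iterated bracket of $r\ge2$ of these fields. The corresponding iterated commutator of time-$t$ flows restores $w$, and it sends $\boldsymbol\xi$ to $\boldsymbol\xi+t^rZ(\boldsymbol\xi)+O(t^{r+1})$ [15]. Absence of drift implies that $Z$ annihilates $f^1$ and $f^2$.

The fields $X_\lambda=(V_\lambda(\xi^1),V_{T\lambda}(\xi^2))$ are combinations of the $Z_i$ with smooth coefficients. Their bracket $X_a=(V_a(\xi^1),V_{Ta}(\xi^2))$ is therefore a combination of the $Z_i$ and of iterated brackets of the $Z_i$. At any given point, it equals $X_\nu$ for some $\nu\in\mathbb R^6$, plus a vector that annihilates $f^1$ and $f^2$.

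Applying this to $f^1$ and $f^2$ gives $c_a(\xi^1)=\nu$ and $c_{Ta}(\xi^2)=T\nu$. Hence $c_{Ta}(\xi^2)=Tc_a(\xi^1)$. Since $\xi^1$ and $\xi^2$ are independent and $T$ is invertible, both claims follow.

**Proof of 2):** for the offset $p$ we have $T=1_6+\Lambda$, where $\Lambda(v,\omega)=(\omega\times p,0)$. The map $\Lambda$ vanishes on $\mathfrak t$, and its range is the plane $P=p^\perp\times\{0\}\subset\mathfrak t$. Thus $T^j=1_6+j\Lambda$.

Let $a$ be a word with letters in $\mathfrak t$, and select $k\ge1$ of its letters that lie in $P$. Replace them by preimages under $\Lambda$ to obtain a word $a'$. By 1),
$$
c_{T^ja'}=c_{a'}+j\Lambda c_{a'}\qquad\text{for all }j\in\mathbb N .
$$
The left side is a polynomial in $j$ whose coefficient of $j^k$ is $c_a$. So $c_a\in P$ if one letter of $a$ lies in $P$, and $c_a=0$ if two letters do. The same holds for the plane $P'\ne P$ of the second offset.

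Choose a basis of $\mathfrak t$ with $v_0\in P\cap P'$, $v_1\in P$ and $v_2\in P'$. By multilinearity, it is enough to treat words in these three letters. A word with three or more letters has two in the same plane, so $c_a=0$. Likewise $c_{[v_0,v_1]}=c_{[v_0,v_2]}=0$. The remaining value lies in $P\cap P'$, so $c_{[v_1,v_2]}=\kappa v_0$ for some $\kappa\in\mathbb R$.

Let $H_\lambda$ be the Hessian of $\lambda^\top\phi$. Then $[V_\alpha,V_\beta]=H_\beta V_\alpha-H_\alpha V_\beta$, and the symmetry of Hessians gives
$$
V_{v_0}^\top[V_{v_1},V_{v_2}]+V_{v_1}^\top[V_{v_2},V_{v_0}]+V_{v_2}^\top[V_{v_0},V_{v_1}]=0 .
$$
Since $V_\lambda^\top V_a=\lambda^\top Gc_a$, this reads $\kappa\,v_0^\top Gv_0=0$. Hence $\kappa=0$.

**Proof of 3):** translation by $t\mathbf e$ multiplies $\Phi$ and each $V_\lambda$ by $e^t$. For a word with $r\ge2$ letters, it multiplies $V_a$ by $e^{rt}$ and $c_a$ by $e^{(r-1)t}$. By 1), $c_a$ is constant, so it is zero. ∎

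### C. Proof of Lemma 2

Assume that $\mathcal M$ is nonempty, and put $L=\sup_{\mathcal M}|F|$ and $F_y=y^\top F$.

**Step 1: commutation on the level set.** Let $\mathfrak d$ be the real span of the brackets in the first assumption. Let $\mathcal O$ be the algebra of analytic functions annihilated by $\mathfrak d$. It contains $h$ and the components of $F$, and it is closed under division by nowhere vanishing elements.

If $V$ is the gradient of a component, $Z\in\mathfrak d$ and $u\in\mathcal O$, then $ZVu=[Z,V]u+VZu=0$. So these gradients preserve $\mathcal O$. It follows that
$$
U_y=\nabla F_y-\frac{\nabla F_y^\top\nabla h}{|\nabla h|^2}\,\nabla h
$$
also preserves $\mathcal O$. This field is linear in $y$, it annihilates $h$, and on $\mathcal M$ it is the intrinsic gradient of $F_y$.

Expanding $[U_y,U_{y'}]$ gives a combination of elements of $\mathfrak d$ with function coefficients, plus a multiple of $\nabla h$. Applying the bracket to $h$ shows that this multiple vanishes. Therefore the $U_y$ commute as operators on $\mathcal O$.

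Define $\Gamma_{ij}=U_{e_i}^\top U_{e_j}=U_{e_j}F_i$. The matrix $\Gamma$ is symmetric, and it is positive definite because $(F,h)$ is a submersion.

**Step 2: a convex set through each value.** Along a trajectory of $U_y$ in $\mathcal M$,
$$
|\dot\xi|^2=\tfrac d{dt}F_y(\xi). \tag{4}
$$
By the Cauchy–Schwarz inequality, the length travelled in time $t$ is at most $\sqrt{2L|y|t}$. Since $\mathcal M$ is closed, the flow exists for all times.

Fix $\xi_0\in\mathcal M$. Let $\Xi(y)$ be its image under the time-one flow of $U_y$, and put $x(y)=F(\Xi(y))$. Both maps are analytic on $\mathbb R^\ell$, and $t\mapsto\Xi(ty)$ is a trajectory of $U_y$.

For any analytic $u$, the Taylor term of degree $k$ of $u\circ\Xi$ at the origin is $(U_y^ku)(\xi_0)/k!$. By Step 1, the term of degree $k$ of $\partial x/\partial y_j$ is thus $(U_y^kU_{e_j}F)(\xi_0)/k!$. This is also the term of degree $k$ of $(U_{e_j}F)\circ\Xi$. By analyticity,
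$$
\frac{\partial x}{\partial y}(y)=\Gamma(\Xi(y))\qquad\text{for all }y\in\mathbb R^\ell. \tag{5}
$$
So $x$ is the gradient of a smooth, strictly convex function on $\mathbb R^\ell$. For commuting fields, this is the potential constructed in [8].

The range $\Pi$ of $x$ is open and convex [16, Theorem 26.5], and $F(\xi_0)\in\Pi\subset F(\mathcal M)$. It remains to show that $\Pi$ is one of finitely many open polytopes.

**Step 3: exposed points are critical values at infinity.** Define
$$
E(R,\varepsilon)=\{\xi\in\mathcal M:\ |\xi|\le R,\ \operatorname{tr}\Gamma(\xi)\le\varepsilon^2/R^2\}.
$$
Let $\Sigma$ be the set of $z\in\mathbb R^\ell$ such that, for each $\varepsilon>0$ and all sufficiently large $R$, some $\xi\in E(R,\varepsilon)$ satisfies $|F(\xi)-z|<\varepsilon$. This set does not depend on $\xi_0$. We claim that it contains every exposed point of $\overline\Pi$.

Let $s$ be the support function of $\Pi$, and let $n$ be a unit vector. By (5), $n^\top x(tn)$ increases with $t$. Monotonicity of $x$ gives, for all $y$ and all $t>0$,
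$$
n^\top x(tn)\ge n^\top x(y)-2L|y|/t .
$$
Hence $n^\top x(tn)\to s(n)$. By Dini's theorem,
$$
\eta(t):=\max_{|n|=1}\big(s(n)-n^\top x(tn)\big)\to0\qquad(t\to\infty).
$$
Applying (4) and the Cauchy–Schwarz inequality on $[0,t]$ and on $[t,\rho]$ yields
$$
|\Xi(\rho n)-\xi_0|\le\sqrt{2Lt}+\sqrt{\rho\,\eta(t)}.
$$
Dividing by $\sqrt\rho$, and letting first $\rho$ and then $t$ tend to infinity, we obtain
$$
|\Xi(y)|=o(|y|^{1/2})\qquad(|y|\to\infty). \tag{6}
$$

Now let $z$ be the unique maximiser over $\overline\Pi$ of the linear function defined by a unit vector $n$, and fix $\varepsilon>0$. For $0<\theta<1/2$, let $\mathcal B$ be the closed ball with center $\rho n$ and radius $\theta\rho$. Every $y\in\mathcal B$ satisfies $|y|\ge\rho/2$ and $\big|y/|y|-n\big|\le2\theta$, so
$$
n^\top x(y)\ge s(n)-4L\theta-\eta(\rho/2).
$$
Since $\overline\Pi$ is compact and the maximiser is unique, we can fix $\theta$ so that $|x-z|<\varepsilon$ on $\mathcal B$ for all large $\rho$.

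By (5), $\operatorname{div}x=\operatorname{tr}\Gamma\circ\Xi$. Since $|x|\le L$, the divergence theorem bounds the mean of this function over $\mathcal B$ by $\ell L/(\theta\rho)$. Given $R$, take $\rho=\ell LR^2/(\theta\varepsilon^2)$. Then some $y\in\mathcal B$ has $\operatorname{tr}\Gamma(\Xi(y))\le\varepsilon^2/R^2$. By (6), $|\Xi(y)|\le R$ once $R$ is large. Thus $\Xi(y)\in E(R,\varepsilon)$, and $z\in\Sigma$.

**Step 4: $\Sigma$ is finite.** This is a form of Sard's theorem at infinity [11], [12], which we prove for completeness.

Fix an index $i$. The sets $E(R,\varepsilon)$ form a definable family. Definable choice [13] provides a definable family of maps
$$
\gamma_{R,\varepsilon}:F_i(E(R,\varepsilon))\to E(R,\varepsilon),\qquad F_i(\gamma_{R,\varepsilon}(\tau))=\tau .
$$
By $C^1$ cell decomposition [13], there is an integer $k$, independent of $R$ and $\varepsilon$, with the following property. The domain of $\gamma=\gamma_{R,\varepsilon}$ splits into at most $k$ points and open intervals, and on each interval $\gamma$ is $C^1$ with monotone coordinates.

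On such an interval, $\gamma$ has length at most $2NR$. Moreover $\gamma'$ is tangent to $\mathcal M$, so
$$
1=U_{e_i}^\top\gamma'\le(\varepsilon/R)\,|\gamma'| .
$$
The interval therefore has length at most $2N\varepsilon$.

Given $k+1$ points of $\Sigma$, take $R$ large enough for all of them. Two of their $i$-th coordinates lie within $\varepsilon$ of the same piece, so they differ by at most $(2N+2)\varepsilon$. Since $\varepsilon$ is arbitrary, the $i$-th coordinate takes at most $k$ values on $\Sigma$. Such a bound holds for each $i$, so $\Sigma$ is finite.

**Step 5: conclusion.** A compact convex set is the closed convex hull of its exposed points [16, Section 18]. Hence $\overline\Pi$ is the convex hull of a subset of $\Sigma$, and $\Pi$ is its interior. As $\xi_0$ varies, only finitely many sets $\Pi$ occur, and their union is $F(\mathcal M)$. ∎

### D. Proof of Theorem 2

If all the $V_\lambda$ commuted, Lemma 2 would contradict the second assumption. Since $N=6$, the matrix $\Phi$ is invertible and $V_a=\Phi^\top c_a$. So there are $\alpha$, $\beta$ and $\xi^*$ with $c^*:=c_{[\alpha,\beta]}(\xi^*)\ne0$.

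Put $w^*=\phi(\xi^*)$. This wrench is feasible, because $w^*-sT^\top\phi(0)$ lies in the open image of $\phi$ for small $s>0$, and $s\phi(0)=\phi(\mathbf e\log s)$.

Write $G_k=G(\xi^k)$, $c_1=c_{[\alpha,\beta]}(\xi^1)$ and $c_2=c_{[T\alpha,T\beta]}(\xi^2)$. Define
$$
\begin{aligned}
\nu&=(G_1+T^\top G_2T)^{-1}(G_1c_1+T^\top G_2c_2),\\
Y&=[X_\alpha,X_\beta]-J^\top\nu=\big(\Phi(\xi^1)^\top(c_1-\nu),\ \Phi(\xi^2)^\top(c_2-T\nu)\big).
\end{aligned}
$$
Then $JY=0$, so $w$ is constant along $Y$.

Substitute $\xi^2=\zeta+\mathbf e\log s$. By homogeneity, $\Phi(\xi^2)$ and $c_2$ are proportional to $s$, and $G_2$ is proportional to $s^2$. Hence $\nu=c_1+O(s^2)$. In the coordinates $(\xi^1,\zeta)$, the field $Y/s$ extends smoothly to $s=0$, where it equals $(0,-\Phi(\zeta)^\top Tc_1)$.

From $(\xi^*,0)$, the limit field moves $\zeta$ along $-V_{Tc^*}$. This is a gradient field without zeros, so its maximal forward trajectory is unbounded. By continuous dependence on $s$, the trajectory of $Y$ from $(\xi^*,\mathbf e\log s)$ reaches a point at distance greater than $\Delta$ from its start when $s$ is small. Along it, $w=w^*+sT^\top\phi(0)$, which is within $\varepsilon$ of $w^*$ for small $s$.

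Finally, restrict the fields $X_\lambda$ to the open set $\{|W-w^*|<\varepsilon\}$. By the orbit theorem [17], the points reachable from a given state by concatenating their flows form an immersed submanifold, to which these fields and their brackets are tangent. So $Y$ is tangent to every orbit, and each trajectory of $Y$ stays in one orbit. The two endpoints found above are therefore joined by a motion in this open set. ∎

### E. Proof of Proposition 2

**Proof of 1):** let $s_j=e^{\boldsymbol\xi_j}$, and let $s^0$ be the initial value of $s$. Then $w=Bs$ for a constant matrix $B$ of rank six, and $J=B\operatorname{diag}(s)$.

For $w\in\mathcal F$, minimise $\sum_j(s_j/s_j^0-\log s_j)$ over the positive vectors with $Bs=w$. The cost is strictly convex and has compact sublevel sets in the open orthant. There is thus a unique minimiser $s(w)$, characterised by
$$
Bs=w,\qquad1/s_j^0-1/s_j=(B^\top y)_j\quad\text{for some }y\in\mathbb R^6 .
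$$
The matrix $B\operatorname{diag}(s)^2B^\top$ is invertible, so $s$ and $y$ are smooth in $w$ by the implicit function theorem. Also $s(w(0))=s^0$.

Put $\sigma(w)=\log s(w)$, componentwise. Along a path $w(t)$, differentiating the second condition gives $\dot s_j/s_j=s_j(B^\top\dot y)_j$. This says that $\frac d{dt}\sigma(w)=J^\top\dot y$. Hence $\sigma(w(t))$ is the unique solution of (1) for that path and initial state.

**Proof of 2):** the continuous map $\sigma$ is bounded on compact subsets of $\mathcal F$. Conversely, $W$ maps closed balls to compact subsets of $\mathcal F$. ∎
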